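# Interaction Asymmetry Suffices: A Sharp Rank Threshold for Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is disentangled if it stores each concept behind the data in its own slot. The principle of *interaction asymmetry* proposes that this is achievable because interactions inside a concept are more complex than those between concepts. Existing theory measures complexity by the order of non-vanishing derivatives. Under that measure, once slots may interact, the principle implies disentanglement only together with linear independence conditions on the generator's derivatives. We ask whether another measure makes the asymmetry sufficient by itself, and how large the asymmetry must be. We measure an interaction by its *rank*, the number of directions in observation space in which it departs from additivity. We prove that a smooth invertible model cannot split a concept whose internal rank is at least the sum of four numbers: the cross-slot ranks of the generator and of the model, the latent dimension, and the model's slot width. No independence or genericity assumption is needed, and interactions may have any functional form. For one-dimensional slots the threshold is exact. The result covers every interaction order, arbitrary interactions on a bounded number of pixels, and coloured moving objects that violate the earlier independence conditions.

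## 1 Introduction

People describe a scene in terms of its objects, although infinitely many other coordinate systems describe it equally well. A learner that only reconstructs its input has no reason to share this preference [5]. A theory of concept learning must therefore say which property of the data singles out the concepts.

Brady et al. [1] proposed *interaction asymmetry* as this property: a concept's own parts interact in a more complex way than separate concepts do. They take the complexity of an interaction to be its order. Cross-slot derivatives of the generator vanish at order $n+1$, while within-slot derivatives do not.

In this form the asymmetry is not enough. The generator $f(z)=(e^{z_1},e^{z_2})$ satisfies it for every $n\ge1$. Yet any rotation of the plane is an additive decoder that fits the same data. To exclude such cases, the theorems of [1] also assume *sufficient independence*, a linear independence condition on derivatives at every latent point. That condition is not a comparison of complexities. This leaves a basic question: *is there a notion of complexity for which the asymmetry alone forces disentanglement, and how much more complex must a concept's internal interactions be?*

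**Theory.** We answer this question by replacing order with rank (§3). A single inequality between within-slot and cross-slot ranks implies disentanglement (Thm. 4.1). It applies to each concept separately, whether or not the other concepts satisfy it. For one-dimensional slots it cannot be weakened by one (Thm. 4.2). If the model is allowed as much interaction as the generator, the required asymmetry is a factor of two, plus a term linear in the latent dimension.

**Consequences.** Under this asymmetry, a model that minimizes its cross-slot rank is disentangled. We also obtain guarantees for all orders $n$ and for non-polynomial interactions, and we verify the hypothesis for an explicit image model (§4.3).

**Notation.** We write $[K]=\{1,\dots,K\}$, and $z_B$ for the subvector of $z$ indexed by $B$. A *box* is a product of open intervals. For a subspace $E$, "$g$ mod $E$" is $g$ followed by the quotient map.

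## 2 Background

Let $\Omega\subseteq\mathbb R^{d_z}$ be open and connected, and partition $[d_z]$ into non-empty slots $B_1,\dots,B_K$. A *generator* is a $C^\infty$ immersion $f:\Omega\to\mathbb R^{d_x}$. We assume nothing about the distribution of the latents on $\Omega$.

A *model* is a $C^1$ map $\hat f:\hat\Omega\to\mathbb R^{d_x}$, with its own partition $\hat B_1,\dots,\hat B_L$ of $[d_z]$ into non-empty slots, such that
$$f=\hat f\circ h$$
for a $C^1$ diffeomorphism $h:\Omega\to\hat\Omega$. This holds whenever $f$ and $\hat f$ are diffeomorphisms onto the same data manifold. We write $w=h(z)$ and $w_l=w_{\hat B_l}$.

**Definition 2.1 (Disentanglement).** The model *keeps slot $k$ intact* if there is an $l$ such that $\partial z_{B_k}/\partial w_{l'}=0$ on $\hat\Omega$ for all $l'\ne l$. It *disentangles* $z$ if $L=K$ and
$$h(z)=\big(h_1(z_{B_{\pi(1)}}),\dots,h_K(z_{B_{\pi(K)}})\big)$$
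for a permutation $\pi$ and local diffeomorphisms $h_l$.

If $\Omega$ is a product of slot domains, the $h_l$ are injective because $h$ is. As in [1], $\Omega$ is *aligned-connected* if fixing the value of any one slot leaves a connected set.

**Assumptions on derivatives.** Brady et al. [2] proved disentanglement when no pixel depends on two slots. Lachapelle et al. [3] treated additive generators whose first and second derivatives are linearly independent. The framework of [1] contains these as orders $0$ and $1$ and adds order $2$. Matthes et al. [4] reached every order, under a weaker independence condition called separability. They also allow overlapping slots under conditions on the zeros of the Jacobian. Each of these results relies on zeros of the Jacobian or on pointwise independence of derivatives.

**Uniqueness of sums.** Hypersurfaces that are sums of curves in two ways were classified, under non-degeneracy assumptions, by Lie and Wirtinger; see [6]. Chern's bound on the rank of a web [7] shows that such a doubly additive manifold spans at most $d_z+1$ dimensions if its $2d_z$ coordinate foliations are in general position. This gives the general-position case of Thm. 4.1 with scalar slots and no cross-slot interaction. Our lower bound starts from a degenerate example of this classical kind.

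For sums of points on one fixed projective variety, Massarenti and Mella [8, Thm. 1.5] deduce uniqueness from the non-degeneracy of a sum with one more term. Our proof also adds summands. Their theorem needs a non-degenerate Gauss map, whereas ours does not, and our competing decomposition may use entirely different summands. The factor of two has the same origin as in the spark condition for sparse recovery [9].

## 3 Measuring Interactions by Rank

Two groups of latents interact if the effect of changing both differs from the sum of their separate effects. We count how many linearly independent patterns this discrepancy can produce.

**Definition 3.1 (Interaction space).** Let $g$ be continuous on a box $U\subseteq\mathbb R^m$, and let $A,B\subseteq[m]$ be non-empty. Then $\mathcal I_{A,B}(g)$ is the span of the mixed differences
$$g(z+s+t)-g(z+s)-g(z+t)+g(z),$$
where $s$ is supported in $A$, $t$ is supported in $B$, and all four points lie in $U$.

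For $C^2$ maps this is the span of $D^2_{i,j}g(z)$ over $i\in A$, $j\in B$ and *all* $z\in U$. Its dimension is therefore not limited by the number of derivatives at one point.

**Definition 3.2 (Cross-slot rank).** $R(f)$ is the least $R$ such that every point of $\Omega$ has a box neighbourhood $U$ with
$$\dim\sum_{j\ne k}\mathcal I_{B_j,B_k}(f|_U)\le R.$$
The rank $R(\hat f)$ is defined in the same way with the model's slots.

Modulo this sum of spaces, the effect of changing one slot does not depend on the others. By telescoping, $R(f)\le R$ means exactly that locally
$$f(z)=\sum_{k=1}^K f^k(z_{B_k})+\sum_{i=1}^R\phi_i(z)\,c_i, \tag{3.1}$$
with vectors $c_i\in\mathbb R^{d_x}$ and unrestricted scalar functions $\phi_i$.

Within a slot we follow [1] and consider the weakest interaction between two parts that cover it. We also minimize over the choice of coordinates.

**Definition 3.3 (Within-slot rank).** Let $m=|B_k|$ and write $z=(x,y)$ with $x=z_{B_k}$. Then
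$$\rho_k(f)=\min\ \dim\mathcal I_{A,B}\big(u\mapsto f(\chi(u),y)\big).$$
The minimum is over all $y$, all $C^1$ diffeomorphisms $\chi$ from a box onto an open subset of $\{x:(x,y)\in\Omega\}$, and all non-empty $A,B$ with $A\cup B=[m]$.

Both ranks are invariant under slot-wise diffeomorphisms and under invertible linear maps of the observations. Interaction order lacks the first invariance.

For a one-dimensional slot, $\rho_k(f)+1$ is the least dimension of an affine space containing an arc of a latent traversal $x\mapsto f(x,y)$ (Lemma A.1). It thus counts the principal components of a traversal.

## 4 Theoretical Results

Complete proofs are in the appendices.

### 4.1 Disentanglement

**Theorem 4.1 (Disentanglement from rank asymmetry).** *Let $f$ be a generator and $\hat f$ a model. Put $q=\max_l|\hat B_l|$ if $\hat f$ is $C^\infty$, and $q=d_z$ otherwise.*

*(i) The model keeps intact every slot $k$ for which*
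$$\rho_k(f)\ \ge\ R(f)+R(\hat f)+d_z+q. \tag{4.1}$$

*(ii) If all slots satisfy (4.1), $L\ge K$, and $\Omega$ is aligned-connected, then the model disentangles $z$.*

**Intuition.** Discarding $R(f)+R(\hat f)$ directions in observation space makes both $f$ and $\hat f$ additive. Now superimpose a scene, one spare copy of true slot $k$, and one spare copy of model slot $l$. The sum does not change if we exchange either spare with its counterpart in the scene.

Condition (4.1) leaves enough room for the sum to determine the spare true slot up to finitely many choices. The two exchanges therefore generate a finite reflection group. This forces the shares of slot $k$ held by the different model slots to be algebraic integers whose conjugates are all non-negative. For a scalar slot the shares sum to one, so one share is $1$ and the rest are $0$. A wider slot could still be divided into whole pieces. Those pieces would interact with low rank, which (4.1) also excludes.

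### 4.2 Sharpness of the Threshold

For smooth models with one-dimensional slots, (4.1) reads $\rho_k(f)>R(f)+R(\hat f)+d_z$. This is best possible for all values of the parameters.

**Theorem 4.2 (Sharpness).** *Let $d_z\ge2$ and $R,\hat R\ge0$ be integers. There are an injective generator $f$ on a box and a $C^\infty$ model $\hat f$, both with one-dimensional slots, such that*
$$R(f)=R,\qquad R(\hat f)=\hat R,\qquad \rho_k(f)=R+\hat R+d_z\quad\text{for all }k,$$
*and the model keeps no slot intact.*

Taking $\hat R=R$ shows that "more complex" is not enough. Internal interactions of rank $2R+d_z$ still admit an entangled model whose slots interact no more than the true ones.

### 4.3 Extending Prior Results

Throughout this subsection $\Omega$ is aligned-connected.

**Minimizing interactions.** Since the true order is unknown, Brady et al. [1, §5] recommend making cross-slot interactions as small as possible. For rank, this recommendation comes with a guarantee.

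**Corollary 4.3.** *If $\rho_k(f)\ge2R(f)+2d_z$ for all $k$, then every model of least cross-slot rank among those with $K$ slots disentangles $z$.*

Indeed, $f$ is itself a model, so a minimizer has $R(\hat f)\le R(f)$, and $q\le d_z$.

**At most $n$th order interaction.** Let $n\ge1$, and let $N_n$ be the number of monomials of degree at most $n$ that involve at least two slots. By [1, Thm. C.2], a $C^{n+1}$ function on a box with at most $n$th order interactions across slots has the form (3.1), with these monomials as the $\phi_i$. Its cross-slot rank is thus at most $N_n$.

**Corollary 4.4.** *Let $f$ and $\hat f$ have the same slot sizes and at most $n$th order interactions across slots. If $\rho_k(f)\ge2N_n+2d_z$ for all $k$, then the model disentangles $z$.*

Neither sufficient independence nor separability is required.

**Arbitrary interactions on few pixels.** Suppose that near each latent point, all but $R$ output coordinates depend on only one slot each. Then the cross-slot rank is at most $R$, whatever happens on the remaining coordinates. These coordinates may also change from scene to scene, as those of a reflection do. Such interactions need not have any finite order. The same bound applies to an attention decoder in which all but a few pixels read a single slot, the structure that the regularizer of [1] encourages.

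**Coloured moving objects.** Render an object with colour $u\in\mathbb R^3\setminus\{0\}$ and position $v\in\mathbb R^2$ on a $P\times P$ grid, $P\ge4$, as
$$g(u,v)=\Big(u\,e^{-\|v-(i,j)\|^2/2\sigma^2}\Big)_{0\le i,j<P}.$$

**Proposition 4.5.** *Let $f(z)=\sum_k g(z_{B_k})+\iota(z)$ be a generator, where $\iota$ locally takes values in a subspace of dimension at most $R$. Then $R(f)\le R$ and $\rho_k(f)\ge(P-3)^2/4-R$ for all $k$.*

For example, take four objects in $64\times64$ images, with any interaction $\iota$ for which $R\le300$. Then $\rho_k(f)\ge630$. Every smooth model with four five-dimensional slots and $R(\hat f)\le300$ disentangles the objects, because $300+300+20+5\le630$. For comparison, second-order interactions have rank at most $N_2=150$ here.

The order-$n$ theorems of [1, 3, 4] do not apply to this generator even when $\iota=0$, for any $n\ge1$ or any smooth slot coordinates. To see this, let $O_n(z)$ be the span of the derivatives of $f$ of orders $1,\dots,n$. It does not depend on coordinates, and it is unchanged when an object's colour is scaled. Hence every derivative of order $n+1$ involving the brightness direction lies in $O_n(z)$. The independence conditions force these derivatives to vanish. Brightness could then be split off from the slot, which the same theorems forbid.

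The hypotheses are not nested, however. The generator $(z_k,z_k^2)_{k}$ satisfies sufficient independence and has $\rho_k=1$.

## 5 Conclusion

When complexity is measured by rank, interaction asymmetry implies disentanglement without auxiliary independence assumptions. We determined the necessary amount of asymmetry exactly for one-dimensional slots. For wider slots, we do not know whether the term $q$ in (4.1) can be replaced by $1$.

Our results assume exact reconstruction, exact ranks and the correct latent dimension. They also concern disentanglement only. Compositional generalization needs a further restriction, such as the polynomial form in [1], because the functions $\phi_i$ in (3.1) can be altered freely away from the data.

# Appendices

## A Disentanglement Proofs

### A.1 Additional Definitions and Lemmas

**Lemma A.1.** *If $E\subseteq\mathbb R^{d_x}$ is a subspace with $\dim E\le\rho_k(f)$, then for every $y$ the map $f(\cdot,y)$ mod $E$ is an immersion on a dense open subset of its domain. If $|B_k|=1$, then $\rho_k(f)+1$ is the least affine dimension of an arc of a traversal.*

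*Proof.* Let $g=f(\cdot,y)$ and $m=|B_k|$. Suppose $g$ mod $E$ has rank less than $m$ on an open set. On a smaller open set its rank is constant. By the rank theorem, there are coordinates $u$ in which it does not depend on $u_1$. Since $g$ is an immersion, $0\ne\partial_1g\in E$.

Choose a linear form $\ell$ with $\ell(\partial_1g)\neq0$ at some point. Near that point, replace the coordinate $u_1$ by $\ell\circ g$. In the new chart, $g$ mod $E$ still depends only on $u_2,\dots,u_m$, and $\ell\circ g$ is linear. Hence
$$\mathcal I_{\{1\},[m]}(g)\subseteq E\cap\ker\ell .$$
The right side has dimension $\dim E-1<\rho_k(f)$, a contradiction.

Let $m=1$. By the first claim, no arc lies in an affine space of dimension $\rho_k(f)$. Conversely, take a chart attaining the minimum in Defn. 3.3. Modulo its interaction space, $g$ has vanishing second differences and so is affine. That arc has affine dimension at most $\rho_k(f)+1$. ∎

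A smooth function is *flat* at $p$ if its Taylor series at $p$ is zero. Call $p$ *regular* for a space $V$ of smooth functions if every element of $V$ that is flat at $p$ vanishes near $p$. The next lemma is a form of the classical Wronskian argument.

**Lemma A.2.** *If $V$ is finite-dimensional, its regular points contain a dense open set. If $p_i$ is regular for a finite-dimensional space $V_i$, $i=1,2,3$, then $(p_1,p_2,p_3)$ is regular for $V_1\otimes V_2\otimes V_3$.*

*Proof.* Let $V^j(p)$ consist of the elements of $V$ whose derivatives of orders $0,\dots,j$ vanish at $p$. Given an open set, choose $j$ and a point $p_0$ in it that minimize $\dim V^j(p_0)$. By upper semicontinuity and minimality, on a ball around $p_0$ we have $V^j(p)=V^{j+1}(p)$, and this space has constant dimension. These spaces thus form a smooth bundle.

Let $p\mapsto g_p$ be a smooth section. Differentiating $(D^\alpha g_p)(p)=0$ for $|\alpha|\le j$ gives
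$$(D^\alpha\partial_{p_i}g_p)(p)=-(D^{\alpha+e_i}g_p)(p)=0.$$
So derivatives of sections are sections, and $V^j(p)$ is a constant subspace on the ball. Its elements vanish at every point of the ball. Hence all these points are regular.

For the second claim, choose a basis of the germs of $V_i$ at $p_i$. By regularity, its Taylor series are linearly independent. Their triple products, in separate variables, are then independent too. ∎

We use the following standard result.

**Fact A.3** ([10, Ch. 4]). *Let $S$ be a semialgebraic set contained in a ball of radius $\Lambda$. There is an integer $M$, depending only on the ambient dimension and on the number and degrees of the polynomials defining $S$, with two properties. The set $S$ has at most $M$ connected components. Any two points in one component are joined within $S$ by a path of length at most $M\Lambda$.*

**Lemma A.4 (Finite orbits).** *Let $\Sigma$ be a $C^\infty$ map from a neighbourhood of $0\in\mathbb R^N$ to $\mathbb R^r$. Let $J$ be an $r\times r$ minor of $D\Sigma$ that is not flat at $0$. Let $\ell$ be a linear form that lies in the row space of $D\Sigma(u)$ whenever $J(u)\ne0$. Then $\ell\circ D\theta(0)$ takes finitely many values as $\theta$ ranges over germs of $C^1$ diffeomorphisms with $\theta(0)=0$ and $\Sigma\circ\theta=\Sigma$.*

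*Proof.* Let $J_\mu$ be the first non-zero homogeneous Taylor term of $J$, of degree $\mu$. Let $T$ be the Taylor polynomial of $\Sigma$ of degree $\mu+1$, so that
$$\Sigma-T=O(|u|^{\mu+2}),\qquad D\Sigma-DT=O(|u|^{\mu+1}).$$
For $\Lambda,\gamma,\varepsilon>0$ and $b\in\mathbb R^r$, let
$$S=\big\{(v,e):\ |v|^2+|e|^2\le\Lambda^2,\ \ J_\mu(v)^2\ge\gamma^2,\ \ T(\varepsilon v)=b+\varepsilon^{\mu+2}e\big\}.$$
Fact A.3 gives one $M$ that works for all values of these parameters.

Suppose $\theta_0,\dots,\theta_M$ have derivatives $L_0,\dots,L_M$ at $0$ for which the forms $\ell\circ L_j$ are distinct. Choose $v_*$ such that the numbers $\ell(L_jv_*)$ are distinct and $J_\mu(L_jv_*)\ne0$ for all $j$. This only requires avoiding the zeros of finitely many non-zero polynomials. Put
$$b=\Sigma(\varepsilon v_*),\qquad v_j=\theta_j(\varepsilon v_*)/\varepsilon,\qquad e_j=\big(T(\varepsilon v_j)-b\big)/\varepsilon^{\mu+2}.$$
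As $\varepsilon\to0$ we have $v_j\to L_jv_*$. The $e_j$ stay bounded because $\Sigma(\varepsilon v_j)=b$. So there are fixed $\Lambda,\gamma$ such that all $(v_j,e_j)$ lie in $S$ for small $\varepsilon$.

Two of these $M+1$ points, with indices $i\neq j$, share a component. Join them by a unit-speed path $(v(t),e(t))$ in $S$ of length at most $M\Lambda$, and put $u=\varepsilon v$. Almost everywhere along the path, with constants independent of $\varepsilon$,
$$D\Sigma(u)\dot u=\varepsilon^{\mu+2}\dot e+(D\Sigma-DT)(u)\,\varepsilon\dot v=O(\varepsilon^{\mu+2}).$$
Also $|J(u)|\ge\gamma\varepsilon^\mu/2$ for small $\varepsilon$. By hypothesis $\ell=c(u)D\Sigma(u)$ for a row vector $c(u)$. Cramer's rule on the columns of $J$ gives $c(u)=O(\varepsilon^{-\mu})$. Therefore $\ell(\dot v)=O(\varepsilon)$, and so $\ell(v_i)-\ell(v_j)=O(\varepsilon)$. This contradicts the choice of $v_*$. ∎

The last lemma uses the classical fact that the conjugates of a totally positive algebraic integer have mean at least one.

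**Lemma A.5 (Integrality).** *Let $X_l\in\mathbb R^{m\times m_l}$ and $Y_l\in\mathbb R^{m_l\times m}$ satisfy $\sum_{l=1}^L X_lY_l=I$. On pairs of row vectors define the involutions*
$$S_l(\nu,\omega)=(-\nu-\omega Y_l,\ \omega),\qquad \hat S_l(\nu,\omega)=(\nu,\ -\omega-\nu X_l).$$
*Suppose that for each $l$, every $(\nu,0)$ has a finite orbit under the group generated by $S_l$ and $\hat S_l$. Then $\mathbb R^m=\bigoplus_l\operatorname{im}X_l$.*

*Proof.* Fix $l$ and drop the index. The space $W$ of all pairs $(\nu,\nu'X)$ is invariant. It is spanned by the vectors $(\nu,0)$ and $\hat S(\nu,0)$, which have finite orbits. So the group acts on $W$ as a finite group and preserves an inner product. The maps
$$\Pi=\tfrac12(1-S):(\nu,\omega)\mapsto(\nu+\tfrac12\omega Y,\,0),\qquad \hat\Pi=\tfrac12(1-\hat S):(\nu,\omega)\mapsto(0,\,\omega+\tfrac12\nu X)$$
are then orthogonal projections of $W$.

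On the range of $\Pi$ we have $4\Pi\hat\Pi(\nu,0)=(\nu XY,0)$. This operator is self-adjoint and positive semidefinite. Its kernel consists of the vectors killed by $\hat\Pi$, that is, those with $\nu X=0$. Hence $XY$ has exactly $\operatorname{rank}X$ non-zero eigenvalues, counted with multiplicity.

Let $\nu XY=\lambda\nu$ with $\nu\ne0$ and $\lambda\ne0$. The vectors $e=(\nu,0)$ and $e'=(0,\nu X)$ span an invariant plane, with
$$Se=-e,\qquad Se'=e'-\lambda e,\qquad \hat Se=e-e',\qquad \hat Se'=-e'.$$
On this plane $\hat SS$ has determinant $1$, trace $\lambda-2$ and finite order. Thus $\lambda=2+\zeta+\zeta^{-1}$ for a root of unity $\zeta$. So $\lambda$ is an algebraic integer. Its Galois conjugates have the same form and are non-zero, so they are positive.

Now list the non-zero eigenvalues of all the $X_lY_l$ as $\lambda_1,\dots,\lambda_t$, where $t=\sum_l\operatorname{rank}X_l$. Taking traces gives $\sum_i\lambda_i=m$. Let $G$ be the Galois group of a cyclotomic field containing them. The positive numbers $\sigma(\lambda_i)$, for $\sigma\in G$ and $i\in[t]$, have arithmetic mean $m/t$. Their product is a positive rational algebraic integer, hence at least $1$. The AM–GM inequality gives $t\le m$.

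The spaces $\operatorname{im}X_l$ span $\mathbb R^m$ because $\sum_lX_lY_l=I$. Their dimensions sum to at most $m$, so their sum is direct. ∎

### A.2 Proof of Theorem 4.1

Let slot $k$ satisfy (4.1). Put $m=|B_k|$ and write $z=(x,y)$ with $x=z_{B_k}$. Define
$$X_l=\frac{\partial x}{\partial w_l},\qquad Y_l=\frac{\partial w_l}{\partial x},\qquad Q_l=X_lY_l .$$
Here $X_l$ is a block of $Dh(z)^{-1}$ and $Y_l$ is a block of $Dh(z)$. All three are continuous in $z$, and $\sum_lQ_l=I$.

Fix a point of $\Omega$. Choose a box $\hat U$ around its image on which $\hat f$ is additive modulo a subspace $\hat C$ with $\dim\hat C\le R(\hat f)$. Choose a box $U$ around the point, with $h(U)\subseteq\hat U$, on which $f$ is additive modulo a subspace $C$ with $\dim C\le R(f)$. Let $F$ be $f$ mod $C+\hat C$, written in a basis of the quotient. On $U$,
$$F(z)=a(x)+b(y)=\sum_{l}c_l(w_l). \tag{A.1}$$
Up to constants, the summands are obtained by freezing the other variables. Hence $a$ and $b$ are $C^\infty$, and the $c_l$ are as smooth as $\hat f$.

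**Step 1: Two exchanges with finite orbits.** First suppose $\hat f$ is $C^\infty$. For a smooth map $g$, let $V(g)$ be the span of $1$ and all minors of $Dg$. Let $p\in U$ be such that:

- $p$ is regular for $V(F)$;
- $p_{B_k}$ is regular for $V(a)$;
- $w_l(p)$ is regular for $V(c_l)$, for every $l$.

Such points are dense by Lemma A.2, because $z\mapsto x$ and $z\mapsto w_l$ are continuous open maps.

Fix $l$. Near the base point $u^0=(p,\,p_{B_k},\,w_l(p))$ define
$$\Sigma(z,x',s)=F(z)+a(x')+c_l(s).$$
Let $\tau$ exchange $x$ and $x'$, keeping $y$ and $s$ fixed. Let $\hat\tau$ exchange $w_l$ and $s$, keeping $x'$ and the other model slots of $z$ fixed. Both are $C^1$ involutions near $u^0$ that fix $u^0$. By (A.1), both preserve $\Sigma$.

Let $r_0$ be the largest size of a minor of $[DF(z)\ \ Dc_l(s)]$ with non-zero germ at $u^0$. Near $u^0$ this matrix has rank at most $r_0$, and it attains this rank arbitrarily close to $u^0$. Its column space has dimension at most $d_z+q$. By (4.1), the preimage of that space in $\mathbb R^{d_x}$ has dimension at most $\rho_k(f)$.

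Lemma A.1 now shows that for each $(z,s)$, the columns of $Da(x')$ are independent modulo this column space for a dense set of $x'$. Hence $D\Sigma$ has rank at most $r=r_0+m$ near $u^0$, and some $r\times r$ minor $J$ has non-zero germ at $u^0$. By Laplace expansion, $J\in V(F)\otimes V(a)\otimes V(c_l)$. By Lemma A.2, $J$ is not flat at $u^0$.

Consider a point near $u^0$ with $J\ne0$. There the rank of $D\Sigma$ is $r_0+m$, so the columns of $Da(x')$ are independent modulo the other columns. Every kernel vector of $D\Sigma$ therefore has zero $x'$-component. So every linear form in $x'$ lies in the row space, which is spanned by the $r$ rows of $J$.

Apply Lemma A.4 to the corresponding $r$ components of $\Sigma$. Every linear form in $x'$ has a finite orbit under the group generated by $D\tau(u^0)$ and $D\hat\tau(u^0)$. The same holds for forms in $x$, because $\tau$ exchanges $x$ and $x'$. It then holds for forms in $x-x'$.

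If $\hat f$ is only $C^1$, we place the spare model slot inside a spare scene $z'$ and use
$$\Sigma(z,x',z')=F(z)+a(x')+F(z'),\qquad u^0=(p,\,p_{B_k},\,p),\qquad s=w_l(z').$$
This map is $C^\infty$. The involution $\hat\tau$ now exchanges the $l$th model slots of $z$ and $z'$. The argument above applies with $F$ in place of $c_l$. The column space of $[DF(z)\ \ DF(z')]$ has dimension at most $2d_z=d_z+q$, as required.

**Step 2: The $Q_l$ are projections.** For a tangent vector at $u^0$, put $\delta=\dot x-\dot x'$ and $\eta=\dot w_l-\dot s$. The pair $(\delta,\eta)$ takes all values. The map $D\tau$ changes $\dot x$ by $-\delta$ at fixed $\dot y$. The map $D\hat\tau$ changes $\dot w_l$ by $-\eta$ with the other model slots fixed. Thus
$$D\tau:(\delta,\eta)\mapsto(-\delta,\ \eta-Y_l\delta),\qquad D\hat\tau:(\delta,\eta)\mapsto(\delta-X_l\eta,\ -\eta).$$
On linear forms $\nu\delta+\omega\eta$, these act as the involutions $S_l$ and $\hat S_l$ of Lemma A.5. By Step 1 and that lemma, $\mathbb R^m=\bigoplus_l\operatorname{im}X_l$ at $p$.

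Every $v\in\mathbb R^m$ equals $\sum_lQ_lv$, with $Q_lv\in\operatorname{im}X_l$. So $Q_l$ is the projection onto the $l$th summand, and
$$Q_l^2=Q_l,\qquad Q_lX_l=X_l. \tag{A.2}$$
By density and continuity, (A.2) holds throughout $U$. The rank of $Q_l$ equals its trace and is therefore constant on $U$.

**Step 3: Each $Q_l$ is $0$ or $I$.** Suppose $Q_l$ has rank $t$ with $0<t<m$. Fix $y_0$ and let $E=\operatorname{im}Db(y_0)$. Use bars for reduction modulo $E$, and set
$$\alpha(x)=\bar c_l\big(w_l(x,y_0)\big),\qquad \beta=\bar a-\alpha .$$
Differentiating (A.1) with respect to $w_l$ gives $Dc_l=Da\,X_l+Db\,\partial y/\partial w_l$. Hence
$$D\alpha=D\bar a\,Q_l,\qquad D\beta=D\bar a\,(I-Q_l).$$
By Lemma A.1, $\bar a$ is an immersion on some open set. There $D\alpha$ and $D\beta$ have ranks $t$ and $m-t$ and complementary kernels.

Near a point of this set, choose $t$ components $u$ of $\alpha$ with $\ker Du=\ker D\alpha$. Likewise choose $m-t$ components $v$ of $\beta$ with $\ker Dv=\ker D\beta$. Then $(u,v)$ is a $C^1$ chart. On a box in this chart, $\alpha$ depends only on $u$ and $\beta$ only on $v$.

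Since $\bar a=\alpha+\beta$, all mixed differences of $f(\cdot,y_0)$ between $u$ and $v$ lie in the preimage of $E$ in $\mathbb R^{d_x}$. So
$$\rho_k(f)\le R(f)+R(\hat f)+d_z-m,$$
which contradicts (4.1).

As the $Q_l$ sum to $I$, exactly one equals $I$ and the others vanish. By (A.2), $X_{l'}=0$ for all the others. The exceptional index $l(k)$ is locally constant, hence constant on the connected set $\Omega$. This proves (i).

**From local to global disentanglement.** Under the hypotheses of (ii), the map $k\mapsto l(k)$ is onto $[L]$. Otherwise $Dh(z)^{-1}$ would have a zero column. Since $L\ge K$, the map is a bijection. Thus $Dh(z)^{-1}$ is block diagonal up to a fixed permutation of slots, with square invertible blocks, and so is $Dh(z)$.

In particular, $w_{l(k)}$ has zero derivative along each set $\{z\in\Omega:z_{B_k}=\text{const}\}$. These sets are connected, so $w_{l(k)}$ is a function of $z_{B_k}$ alone. Its Jacobian is invertible. This proves (ii). ∎

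## B Proof of Theorem 4.2

Write $d=d_z$.

**Two additive coordinate systems.** We use Jacobi's elliptic coordinates on the simplex. For nodes $p_0<\dots<p_d$ and $z\in\prod_{k=1}^d(p_{k-1},p_k)$, define
$$\lambda_i=\frac{\prod_k(p_i-z_k)}{\prod_{j\ne i}(p_i-p_j)},\qquad\text{so that}\qquad \sum_{i=0}^d\frac{\lambda_i}{t-p_i}=\frac{\prod_k(t-z_k)}{\prod_j(t-p_j)}.$$
The $\lambda_i$ are positive and sum to one. Conversely, for any such $\lambda$, the sum on the left has exactly one zero between consecutive poles, and that zero is simple. So $z\mapsto\lambda$ is a $C^\infty$ diffeomorphism onto the open simplex.

Since $d\ge2$, we can choose nodes $p'_0<\dots<p'_d$ that are not an affine image of the $p_i$. They give a second coordinate system $w=h(z)$. By the product formula, $G=(\log\lambda_i)_{i=0}^d$ is additive both in $z$ and in $w$.

A level set of $z_k$ is the section of the simplex by the linear hyperplane with normal $(1/(z_k-p_i))_i$. The same holds for $w_l$ with $p'$. Suppose $dz_k$ were proportional to $dw_l$ at some point. Each hyperplane is spanned by that point and the tangent space of its level set, so the hyperplanes would coincide. Then $w_l-p_i'=c\,(z_k-p_i)$ for all $i$, contrary to the choice of $p'$. So no slot is kept intact on any open set.

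**Adding interactions.** Let $N=d+1+\hat R+R$. For polynomials $\beta_{jl}$ of degree at most $N$, put
$$f=\Big(G,\ \ \big(\textstyle\sum_kz_k^{\,j}\big)_{j\in[\hat R]},\ \ \big(\sum_l\beta_{jl}(w_l)\big)_{j\in[R]}\Big)\in\mathbb R^N,\qquad \hat f=f\circ h^{-1}.$$
The map $f$ is an injective immersion because $G$ is. All but the last $R$ components are additive in $z$, and all but the middle $\hat R$ are additive in $w$. Thus $R(f)\le R$ and $R(\hat f)\le\hat R$.

Fix a point $z^0$ and a slot $k$, and consider the $N\times N$ matrix
$$W_k=\big[\partial_kf\ \ \partial_k^2f\ \cdots\ \partial_k^Nf\big](z^0).$$
The $z_k$-derivatives of the first $d+1+\hat R$ components are $1/(z_k-p_i)$ and $jz_k^{j-1}$. Any non-trivial linear combination of them is a non-zero polynomial of degree at most $d+\hat R<N$, divided by $\prod_i(z_k-p_i)$. It cannot have a zero of multiplicity $N$. So the corresponding rows of $W_k$ are independent.

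Some $l$ has $\partial_kw_l(z^0)\ne0$. By choosing the $\beta_{jl}$ for this $l$, we can prescribe the remaining rows arbitrarily. Hence $\det W_k$ is a non-zero polynomial in the coefficients of the $\beta_{jl}$.

Choose coefficients for which all $d$ determinants are non-zero. Let $\Omega$ be a box around $z^0$ on which they remain non-zero. Every arc of every traversal then affinely spans $\mathbb R^N$. By Lemma A.1,
$$\rho_k(f)=N-1=R+\hat R+d .$$
Finally, if $R(f)<R$ or $R(\hat f)<\hat R$, then (4.1) would hold with $q=1$, and Thm. 4.1 would make every slot intact. So $R(f)=R$ and $R(\hat f)=\hat R$. ∎

## C Proof of Proposition 4.5

The bound $R(f)\le R$ follows from (3.1). On a sufficiently small chart, the mixed differences of $f(\cdot,y)$ and of $g$ agree modulo a subspace of dimension at most $R$. It therefore suffices to show that
$$\dim\mathcal I_{A,B}(g\circ\chi)\ge(P-3)^2/4$$
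for every chart $\chi$ and all non-empty $A,B$ with $A\cup B=[5]$.

Put $\xi=(e^{v_1/\sigma^2},e^{v_2/\sigma^2})$. Rescale each pixel by a constant and absorb $e^{-\|v\|^2/2\sigma^2}$ into $u$. Then $g=u\otimes\mathrm{ev}_\xi$, where $\mathrm{ev}_\xi$ is evaluation at $\xi$ on polynomials of degree less than $P$ in each variable. Evaluations at up to four distinct points are linearly independent. In particular, $g$ is injective.

**Every sub-box carries a non-zero mixed difference.** Take a point $o$ of the sub-box. The position $\xi$ has a non-zero derivative at $o$ along some chart coordinate, and by symmetry we may assume this coordinate lies in $A$. Choose a small step $s$ along it that changes the position.

Next choose $t\ne0$ supported in $B$, so small that the positions at $o$ and $o+t$ differ from those at $o+s$ and $o+s+t$. If the mixed difference vanished, independence would give $g(\chi(o+t))=g(\chi(o))$. This contradicts injectivity.

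**Counting independent differences.** Suppose we have $r$ independent mixed differences with $4r<(P-3)^2$. They involve at most $4r$ positions. So some non-zero polynomial $\varphi$, of degree at most $P-4$ in each variable, vanishes at all of them.

The position map is open, so there is a sub-box on which $\varphi(\xi)\ne0$. Take a non-zero mixed difference there and write it as
$$\Delta=\sum_ju_j\otimes\mathrm{ev}_{\xi_j},$$
with at most four distinct points $\xi_j$ and $u_1\ne0$. Choose a polynomial $\psi$ of degree at most three that vanishes at every $\xi_j$ with $j>1$ but not at $\xi_1$.

The earlier differences annihilate $\varphi\psi$, whereas $\Delta(\varphi\psi)=u_1\varphi(\xi_1)\psi(\xi_1)\ne0$. So we have $r+1$ independent differences. Starting from $r=0$, this continues until $4r\ge(P-3)^2$. ∎
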